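# Learning a Game from a Biased Adversary by Sweeping Edges

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION

An opponent who best responds to our past play reveals something about the payoffs whenever they change their action. Sriraman and Agrawal [8] use this to learn a symmetric zero-sum game without seeing any payoffs. Their main result, the Complete Learning Algorithm, recovers the $n\times n$ game matrix to error $\delta$. It takes $O(n^{n^2})$ plays if the opponent remembers everything (their Theorem 4.6). If the opponent remembers only the last $W=\Theta(\kappa/\delta)$ rounds, it takes

$$O\Big(n^3\log\frac{\kappa}{\delta}\cdot\Big(\frac{\kappa}{\delta}+\frac{\kappa^2}{\delta^2}\log\frac{n\kappa}{\delta}\Big)\Big)$$

plays (their Theorem 4.9). Here $\kappa$ is a condition number. Their proof combines belief resets, random steering, concentration bounds, binary search with inexact queries, and perturbation theory for linear systems.

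We give a proof that needs none of these. The algorithm has two steps:

1. For each pair of actions, play one for a while and then the other.
2. Output a smallest normalized matrix that explains the opponent's responses.

The analysis rests on one fact: a linear function that changes sign near a point is small at that point. The algorithm is deterministic and nonadaptive, and it improves the second bound to $O(n^2\kappa/\delta)$.

We work under the hypotheses on the game that the proofs in [8] use, collected in Assumption 4.1. The theorem statements in [8] leave them implicit, and the theorems fail for arbitrary games (Proposition 5.1).

Both steps have precedents. Blum and Dutz [4] play actions in blocks, of fixed length against a limited memory and of geometrically growing length against a full memory. They read off a best response at the end of each block. We borrow these schedules and also use the responses *inside* the blocks. Fitting payoffs to observed play by linear programming is standard in inverse game theory [3, 6], and the set of all games that fit is studied in [9]. Goldberg and Marmolejo-Cossío [5] learn best-response regions by binary search when beliefs can be queried freely. Alanqary et al. [2] describe what best responses leave unidentified in general games.

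**Example 1.1.** *Take the version of rock-paper-scissors in [8], where Paper beats Rock by 2 and the other two wins are worth 1. Suppose the opponent remembers $W$ rounds. We play Rock $W$ times and then Paper $W$ times. When Rock fills a fraction $r$ of the window, the opponent expects $2r$ from Paper and $1-2r$ from Scissors, so they switch at $r=1/4$. Moving on to Scissors and then back to Rock produces switches at the fractions $1/4$ and $1/2$. These three fractions are proportional to the three stakes $1,1,2$.*

## 2 PROBLEM SETUP

### 2.1 Common Framework

1. The actions are $1,\dots,n$. The unknown matrix $M$ is skew-symmetric, and $M_{ij}$ is the payoff for playing $i$ against $j$.
2. In round $t$ the opponent holds a belief $\mathbf q_t$, a distribution over our actions that is a known function of our earlier play. The first belief is uniform.
3. We observe the opponent's action $o_t$ and nothing else.

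We write $e_a$ for the belief concentrated on $a$, and call the segment $[e_a,e_b]$ an *edge*. Distances between beliefs are in $\ell_1$. For a matrix or vector, $\|\cdot\|$ is the largest absolute entry.

### 2.2 The Opponents

- **Randomizing opponent:** draws an action from $\mathbf q_t$ and plays the best response to it.
- **Best responding opponent:** plays an action $i$ maximizing $(M\mathbf q_t)_i$, breaking ties arbitrarily. With *full memory*, $\mathbf q_t$ is the empirical distribution of all our earlier actions. With *recency bias*, it is the empirical distribution of the last $W$ of them.

## 3 THE RANDOMIZING OPPONENT

For completeness we first prove the other result of [8], their Theorem 3.2. Section 4 does not depend on it.

As in [8], let $n\ge3$ and repeatedly induce a belief peaked at an action $x$. The responses are independent. Each equals $\mathrm{BR}(x)\ne x$ with probability $p^*$, and equals any given other action with probability $p<p^*$. Put $b=p^*/p$, and give $\mathrm{BR}(x)$ the uniform prior on the actions other than $x$.

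**Theorem 3.1.** *Suppose an action $i\neq x$ has been observed at least $D$ more times than every action $j\notin\{i,x\}$, where*

$$D\ge\frac{\log(n-2)-\log\frac{\epsilon}{1-\epsilon}}{\log b}.$$

*Then $\mathrm{BR}(x)=i$ with posterior probability at least $1-\epsilon$.*

*Proof.* A sequence of $t$ responses with counts $k_1,\dots,k_n$ has probability $p^tb^{k_j}$ if $\mathrm{BR}(x)=j$. So the posterior odds against $i$ are

$$\sum_{j\notin\{i,x\}}b^{k_j-k_i}\le(n-2)b^{-D}\le\frac{\epsilon}{1-\epsilon}.\qquad\square$$

This is the calculation of [8] written in terms of odds, and we claim no novelty for it. The restriction $i\ne x$ is implicit there. Stopping at a fixed lead is a classical selection procedure [1, 7].

## 4 THE BEST RESPONDING OPPONENT

This section states the results. Their proofs are in Section 6.3.

### 4.1 Boundary Points

Following [8, Definition 4.1], a *boundary point* for actions $i$ and $j$ is a belief to which both are best responses.

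**Assumption 4.1.**

- **(a)** Each action $i$ is the unique best response to some pure action $i'$.
- **(b)** For $i\ne j$, the edge $[e_{i'},e_{j'}]$ contains a boundary point $\mathbf p^{ij}=\mathbf p^{ji}$ for $i$ and $j$.
- **(c)** $M_{12}=1$, and $\|M\|\le B$ for a constant $B$.

Part (a) is used in [8, Section 6.3.1]. Part (b) says that the point sought by their Algorithm 1 exists on the edge being searched. Part (c) is their normalization [8, Section 6.3.4], which is needed because rescaling $M$ changes no response.

Let $\gamma=\min_{k\ne i}(M_{ii'}-M_{ki'})$, the minimum being over both $i$ and $k$. Then $0<\gamma\le2B$. Action $i$ leads every other action by at least $0$ at $\mathbf p^{ij}$ and by at least $\gamma$ at $e_{i'}$. By linearity, for $0\le\rho\le1$,

$$i\text{ leads every other action by at least }\rho\gamma\text{ at }(1-\rho)\mathbf p^{ij}+\rho e_{i'}.\tag{1}$$

### 4.2 Matrix Recovery

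The linear system of [8] consists of the normalization and one indifference equation for each pair. Its left side is the following linear map on skew-symmetric matrices $X$:

$$LX=\Big(X_{12},\ \big((X\mathbf p^{ij})_i-(X\mathbf p^{ij})_j\big)_{i<j}\Big).$$

Its condition number is

$$\kappa=\frac{\max_{\|X\|=1}\|LX\|}{\min_{\|X\|=1}\|LX\|},$$

which, as in [8], we take to be finite. No norm is named in [8]. We use maximum norms, in which the system and its solution have norm $O(1)$, as their proof requires. The numerator is at least 1 because of the coordinate $X_{12}$, so

$$\|X\|\le\kappa\|LX\|.\tag{2}$$

Our algorithm never forms this system or estimates a boundary point. It outputs the following matrix.

**Definition 4.2 (Fitted Matrix).** $\hat M$ minimizes $\|N\|$ over all skew-symmetric $N$ such that $N_{12}=1$ and

$$(N\mathbf q_t)_{o_t}\ge(N\mathbf q_t)_k\quad\text{for every round }t\text{ and action }k.$$

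This is a linear program. The true matrix is feasible, so $\hat M$ exists and $\|\hat M\|\le B$.

**Lemma 4.3 (Bracketing).** *Suppose that for every $i<j$, the opponent has played $i$ at some belief within $\eta$ of $\mathbf p^{ij}$, and has also played $j$ at some belief within $\eta$ of $\mathbf p^{ij}$. Then $\|\hat M-M\|\le4B\kappa\eta$.*

### 4.3 Complete Algorithm and Complexity

To bracket the boundary points, we move the belief along every edge. For each pair $a<b$ we play a block of $a$'s and then a block of $b$'s. We call this algorithm Sweep (Section 6.2). Only the block lengths depend on the opponent's memory.

**Theorem 4.4 (Full Memory; Theorem 4.6 of [8]).** *Under Assumption 4.1, let $0<\delta\le1$ and let $K\ge104B^2\kappa/(\gamma\delta)$ be an integer. Against an opponent with full memory, Sweep achieves $\|\hat M-M\|\le\delta$ in $K^{n(n-1)}+1$ plays. This is $O(n^{n^2})$, with an implied constant depending only on $K$.*

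The bound $O(n^{n^2})$ in [8] also suppresses the other parameters. Their number of steering calls depends on $\kappa/\delta$. A payoff gap similar to $\gamma$ is absorbed into the constant of their Lemma 4.4, where an error in payoff is converted into an error in position.

### 4.4 Improved Complexity with Recency Bias

**Theorem 4.5 (Recency Bias; strengthens Theorem 4.9 of [8]).** *Under Assumption 4.1, against an opponent with any window size $W$, Sweep uses $n(n-1)W+1$ plays and achieves*

$$\|\hat M-M\|\le\frac{8B\kappa}{W}.$$

*In particular, for $W=\lceil8B\kappa/\delta\rceil=\Theta(\kappa/\delta)$ it learns $M$ to error $\delta$ in $O(n^2\kappa/\delta)$ plays.*

Here the algorithm needs to know only $n$ and $W$, and the bound does not involve $\gamma$. Neither theorem has a failure probability.

## 5 DISCUSSION

### 5.1 Why the Proof Is Shorter

Binary search saves work when every query has the same cost. Against a window of length $W$, however, one fresh query can cost $W$ rounds, while $2W$ rounds test an entire edge at resolution $1/W$. Sweeping therefore removes the search, and with it the resets, the sampling and the concentration bound. Since we sweep every edge, we also need not find the actions $i'$ first.

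Fitting the observed inequalities removes the perturbation theory. Both $M$ and $\hat M$ nearly solve the same *unperturbed* system, so the definition of $\kappa$ finishes the argument.

### 5.2 Limitations

Theorem 4.2 of [8] gives a point of $[e_{i'},e_{j'}]$ at which $i$ and $j$ have equal payoff. Such a *tie* need not be a boundary point, because a third action may beat both. Ties cannot replace boundary points in Assumption 4.1(b), whatever the algorithm.

**Proposition 5.1.** *There is a constant $\kappa_0$ such that, for every $T\ge4$, there are two $4\times4$ games at distance $1/3$ with these properties:*

1. *Both satisfy (a) and (c) with $B=2$, and the system $L$ built from their ties has condition number at most $\kappa_0$.*
2. *They have the same best responses at every belief whose nonzero coordinates are all at least $1/T$.*

So no algorithm can guarantee error below $1/6$ on both games against a window $W\le T$, however long it plays. Nor can it do so within $T$ rounds against full memory.

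A guarantee after the fact does hold for every game satisfying (c), because the proof of Lemma 4.3 uses neither (a) nor (b). Against a window of length $W$, build $L$ from the observed switches: for each $t>W$ with $o_t\ne o_{t+1}$, include the indifference equation of these two actions at $\mathbf q_t$. Consecutive beliefs are within $2/W$, so $\|\hat M-M\|\le8B\kappa'/W$. Here $\kappa'$ is the condition number of the observed system, and may be infinite.

We do not know whether the dependence on $\gamma$ in Theorem 4.4 is necessary, or whether the exponent $n(n-1)$ can be reduced to $o(n^2)$.

## 6 APPENDIX

### 6.1 An Example for Section 4

**Example 6.1.** *Every weighted rock-paper-scissors game, normalized so that $M_{12}=1$ and $M_{23},M_{31}>0$, satisfies Assumption 4.1 and has finite $\kappa$.*

Part (a) holds with $1'=2$, $2'=3$, $3'=1$. On $[e_2,e_3]$ action 3 is worse than action 2, so the tie between 1 and 2 is a boundary point. Rotating the labels gives (b).

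Write $\sigma(X)=X_{12}+X_{23}+X_{31}$. On $[e_2,e_3]$ we have $(X\mathbf p)_1-(X\mathbf p)_2=X_{12}-p_3\sigma(X)$, so $p^{12}_3=M_{12}/\sigma(M)$. After rotating the labels, the three indifference equations say that $X=\frac{\sigma(X)}{\sigma(M)}M$. Together with $X_{12}=0$ they force $X=0$, so $L$ is injective.

### 6.2 The Algorithm from Section 4

**Algorithm 1: Sweep**

1. For each pair $a<b$ in turn, play a block of $a$'s and then a block of $b$'s. Number the blocks $r=1,\dots,n(n-1)$. Block $r$ ends at round $K^r$ against full memory, and at round $rW$ against recency bias.
2. Play one more round, to see the response to the last belief.
3. Return $\hat M$.

### 6.3 Proofs from Section 4

#### 6.3.1 Proof of Lemma 4.3

*Proof.* Fix $i<j$, and let $N$ be either $M$ or $\hat M$. The function $g(\mathbf q)=(N\mathbf q)_i-(N\mathbf q)_j$ is $2B$-Lipschitz, since $\|N\|\le B$. It is nonnegative where the opponent played $i$ and nonpositive where the opponent played $j$. Both happened within $\eta$ of $\mathbf p^{ij}$, so $|g(\mathbf p^{ij})|\le2B\eta$.

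Since also $\hat M_{12}=M_{12}$, we get $\|L(\hat M-M)\|\le4B\eta$. Now apply (2). $\square$

#### 6.3.2 Proof of Theorem 4.4

*Proof.* Consider the two blocks for a pair $a<b$. The block of $a$'s ends at a round $t\ge K$ and makes up at least a $1-1/K$ fraction of the history. It therefore leaves a belief $\mathbf u$ within $2/K$ of $e_a$.

After $s$ plays of $b$, the belief is $(1-\lambda)\mathbf u+\lambda e_b$ with $\lambda=s/(t+s)$. This parameter runs from $0$ to $1-1/K$ in steps of at most $1/K$. Hence every point of every edge is within $4/K$ of a belief whose response we observe.

Put $\rho=9B/(\gamma K)$, which is at most 1 because $B,\kappa\ge1\ge\delta$. For $i\ne j$, take an observed belief $\mathbf q$ within $4/K$ of $(1-\rho)\mathbf p^{ij}+\rho e_{i'}$. By (1), action $i$ leads at $\mathbf q$ by at least $\rho\gamma-2B\cdot4/K>0$, so the opponent plays $i$ there. Since $\gamma\le2B$, the distance from $\mathbf q$ to $\mathbf p^{ij}$ is at most

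$$2\rho+\frac4K\le\frac{26B}{\gamma K}.$$

The same holds with $i$ and $j$ exchanged, so Lemma 4.3 gives $\|\hat M-M\|\le104B^2\kappa/(\gamma K)\le\delta$.

Finally, $K^{n(n-1)}$ is at most $n^{n^2}$ if $n\ge K$, and at most $K^{K^2}$ otherwise. $\square$

#### 6.3.3 Proof of Theorem 4.5

*Proof.* After $W$ plays of $a$ and then $s$ plays of $b$, the belief is exactly $(1-s/W)e_a+(s/W)e_b$. So we observe the response at these grid points, for $s=0,\dots,W$, on every edge.

By (a), $\mathbf p^{ij}$ is not an endpoint of its edge. The nearest grid points strictly on either side of it are within distance $2/W$. By (1), the opponent plays $i$ at one of them and $j$ at the other. Apply Lemma 4.3 with $\eta=2/W$. $\square$

### 6.4 Proof of Proposition 5.1

*Proof.* For $s\in\{1/3,2/3\}$ and $0<\theta<1/(3T)$, let

$$M=\begin{pmatrix}0&1&1&-\theta\\-1&0&1+\theta&-s\\-1&-1-\theta&0&1\\ \theta&s&-1&0\end{pmatrix}.$$

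Part (c) holds with $B=2$, and part (a) holds with $1'=2$, $2'=3$, $3'=4$, $4'=1$.

The parameter $s$ affects only the payoff of action 2 when $q_4>0$, and the payoff of action 4 when $q_2>0$. We have

$$(M\mathbf q)_1-(M\mathbf q)_2\ge sq_4-\theta,\qquad(M\mathbf q)_1-(M\mathbf q)_4\ge(1-s)q_2-\theta.$$

So if every nonzero coordinate of $\mathbf q$ is at least $1/T$, any action whose payoff depends on $s$ is strictly worse than action 1 in both games. This proves property 2.

As $\theta\to0$, the ties and their equations converge as follows.

| Pair | Limiting tie | Limiting equation |
|---|---|---|
| $1,4$ | $e_1$ | $X_{14}=0$ |
| $1,2$ | $e_3$ | $X_{13}=X_{23}$ |
| $3,4$ | $(e_1+e_4)/2$ | $X_{34}=X_{13}-X_{14}$ |
| $2,4$ | $(2e_1+e_3)/3$ | $X_{23}+X_{34}=2X_{12}-2X_{14}$ |
| $2,3$ | $((1+s)e_3+e_4)/(2+s)$ | $X_{24}=X_{34}-(1+s)X_{23}$ |
| $1,3$ | $(e_2+2e_4)/3$ | $X_{12}+2X_{14}=2X_{34}-X_{23}$ |

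If $X_{12}=0$, the first four equations give $X_{14}=X_{13}=X_{23}=X_{34}=0$, and the fifth gives $X_{24}=0$. So for each of the two values of $s$, the map $L$ converges to an injective map, and its condition number has a finite limit. Choose $\kappa_0$ larger than both limits. For any $T$, a sufficiently small $\theta$ then gives property 1. $\square$
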